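\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\i}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\bf Convex phase retrieval from a single power spectrum\\ via symmetry-breaking windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the recovery of a sparse signal from the $n$ squared magnitudes of its discrete Fourier transform, without masks or oversampling. Shifted and reflected copies of the signal give the same data, so convex relaxations admit mixtures of them. We show that keeping these copies away is enough to make the problem convex. Assume that the signal vanishes outside a known set, the window, which holds at most a fraction $c/\log^3 n$ of the energy of every other copy. Then, whatever the window, the support and the magnitudes, the semidefinite relaxation is exact and stable for all but a fraction $n^{-4}$ of the phases of the entries. This raises the support size for which the relaxation is known to succeed from $n^{1/2-\epsilon}$ to $n/\log^3 n$, and a logarithmic factor in the hypothesis is necessary. We also treat real and nonnegative signals, incomplete spectra, and windows that hold only a vanishing fraction of the signal.
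\end{abstract}

\section{Introduction}

In crystallography and diffraction imaging, one observes the power spectrum of a signal and has to recover the signal itself. The equations are quadratic, and the usual convex approach makes them linear in the matrix $\g X=\g x\g x^H$. This works very well for random measurement vectors. The Fourier transform raises a specific difficulty: all shifts and reflections of $\g x$ have the same power spectrum, so every convex combination of their lifts is feasible. Some prior information must single out one copy. We ask whether it has to do anything more.

\paragraph{Related work.}
Lauer and Ohlsson \cite{LO} met this difficulty in their group-sparse relaxation. They selected one copy by linear inequalities on the diagonal of $\g X$, observed that the linearized system is underdetermined even on the true support, and left guarantees under invariances as an open problem. The theory of the semidefinite relaxation PhaseLift \cite{CSV,DH} avoids invariances by recording several masked spectra \cite{CLS,GKK}, and $O(\log n)$ random masks are now known to suffice \cite{HL}.

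For one unmasked spectrum, the closest result is due to Jaganathan, Oymak and Hassibi \cite{JOH}. With twofold oversampling and a random support of size $O(n^{1/2-\epsilon})$, they find the support combinatorially and prove that PhaseLift restricted to it is exact. Their stability result holds up to size $O(n^{1/4-\epsilon})$. They also report that, numerically, the restricted program succeeds on supports of linear size. Without oversampling, Zhang and Zhang \cite{ZZ} prove generic local stability on random supports of size $n^{1-\epsilon}$, and quantitative stability up to size $\sqrt n$; see \cite{GR} for collision-free and symmetric signals. The quantitative arguments in \cite{JOH,ZZ} use lags of the autocorrelation to which a single pair of entries contributes, and such lags disappear shortly beyond $\sqrt n$. For larger random supports, Dudeja and Bakhshizadeh \cite{DB} analyze a fixed number of linearized message passing iterations for the Hadamard transform. That the shape of the support matters was observed experimentally by Fienup \cite{Fienup}.

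\paragraph{Contribution.}
We attach to a window $\Omega$ one deterministic number, its \emph{overlap} $\eta$: the largest fraction of the energy of a wrong copy that falls in $\Omega$. Our main result is that $\eta\le c/\log^3 n$ makes PhaseLift exact and stable for most phases of the entries. The window may be much larger than the support, and neither has to be random. Explicit supports and random supports of size $n/\log^3 n$ satisfy the condition, which proves the observation of \cite{JOH} up to the logarithmic factor. To our knowledge, this is the first guarantee for this relaxation on unmasked data at such sizes. We further show that
\begin{itemize}
\item $O(|\Omega|\log^4 n)$ random frequencies are enough;
\item for entries of comparable size, a set holding a fraction of order $(\eta\log^3 n)^{1/2}$ of the energy is enough to find the whole support;
\item exact recovery can fail when $\eta$ is of order $\log\log n/\log n$.
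\end{itemize}
All the recovery results need some prior set. We do not solve the problem without one, for which the observed cost grows exponentially beyond size $\sqrt n$ \cite{ELB}.

The proof expands a least-squares dual certificate in a Neumann series and bounds its terms by moments, a strategy that comes from \cite{CRT,CT}. Combining deterministic measurements with random signs is also classical \cite{Tropp08}. The new ingredient is that the terms are sums over walks confined to the window, whose steps are shifts and reflections. Each step that uses a fresh entry of the signal costs a factor $\eta$.

\paragraph{Paper organization.}
Section~\ref{sec:phases} treats signals with random phases. Section~\ref{sec:signs} treats random signs, which include the real case. Noisy and incomplete data are considered in Sect.~\ref{sec:noise}, and the estimation of the support in Sect.~\ref{sec:support}. Section~\ref{sec:examples} gives examples and the lower bound. The probabilistic lemmas are collected in Appendix~\ref{sec:lemmas}.

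\paragraph{Notations.}
Signals are indexed by an abelian group $\Gamma$ of order $n\ge3$. The main case is $\Z_n$. Products of cyclic groups give higher dimensions, and zero padding gives oversampled data. For a character $\chi$, we set $\hat z(\chi)=\sum_j z_j\overline{\chi(j)}$. For a function $f$ of $\chi$, $\langle f\rangle$ is its average over the $n$ characters and $\|f\|_2=\langle|f|^2\rangle^{1/2}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, so $\|\hat z\|_2=\|\g z\|$, and $\|\cdot\|_F$ is the Frobenius norm. Vectors of $\C^\Omega$ are extended by zero, and $\g P_\Omega$ is the restriction to $\Omega$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Signals with random phases}
\label{sec:phases}

Fix a unit vector $\g w\in\C^\Gamma$ with support $S$, and let $\mu(s)=|w_s|^2$ be its energy distribution. In the \emph{phase model}, the signal is
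\begin{equation}\label{eq:model}
	x_s=\xi_s w_s,\quad s\in\Gamma,
\end{equation}
where the $\xi_s$ are independent and uniform on the unit circle. The data are $y=|\hat x|^2$ and a fixed window $\Omega\supseteq S$.

\subsection{Convex relaxation}

Let $\g a_\chi=(\chi(j))_{j\in\Omega}$. For a Hermitian matrix $\g X$ indexed by $\Omega$ and a real function $f$, define
$$
	\A(\g X)(\chi)=\g a_\chi^H\g X\g a_\chi,\qquad \g T(f)=\langle f(\chi)\,\g a_\chi\g a_\chi^H\rangle .
$$
Then $\A(\g z\g z^H)=|\hat z|^2$, $\tr(\g T(f)\g X)=\langle f\A(\g X)\rangle$ and $\g T(1)=\g I$. The vector $\g T(f)\g z$ is the restriction to $\Omega$ of the inverse transform of $f\hat z$. We study the program
\begin{equation}\label{eq:sdp}
	\mbox{find }\ \g X\in\C^{\Omega\times\Omega}\quad\mbox{s.t.}\quad \g X\succeq\g 0,\quad \A(\g X)=y .
\end{equation}

The copies of $\g x$ are the vectors $(x_{j-b})_j$ and $(\overline{x_{b-j}})_j$, $b\in\Gamma$. The average of their lifts has a constant diagonal, so it satisfies the inequalities of \cite{LO}. A window can exclude such mixtures, and the following quantity measures how firmly it does so.

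\begin{definition}
The \emph{overlap} of a nonempty set $\Omega\subseteq\Gamma$ is
$$
	\eta(\Omega)=\max_{\substack{a\in\{1,-1\},\ b\in\Gamma\\ (a,b)\ne(1,0)}}\ \mu\{s: as+b\in\Omega\}.
$$
\end{definition}

If $\eta=1$, another copy lies in the window and is feasible. Averaging over the reflections, and noting that each $s$ is sent into $\Omega$ by one of them, gives
\begin{equation}\label{eq:etalower}
	\eta\ge |\Omega|/n,\qquad \eta\ge\|\g w\|_\infty^2 .
\end{equation}

\subsection{Analysis}

\begin{theorem}\label{thm:main}
In the phase model, if $\Omega\supseteq S$ and the condition
$$
	\eta(\Omega)\le \frac{c}{\log^3 n}
$$
holds, then $\g x\g x^H$ is the unique feasible point of \eqref{eq:sdp} with probability at least $1-n^{-4}$.
\end{theorem}

The proof separates the trivial solutions of $a+b-c=i$ from the others. Let
$$
	\kappa(a,b,c)=1-\mathbf 1_{a=c}-\mathbf 1_{b=c},\qquad
	\tau(\g u,\g v,\g z)_i=\sum_{a+b-c=i}\kappa(a,b,c)\,u_av_b\overline{z_c}.
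$$
Note that $|\kappa|\le1$. The inverse transform of $\hat u\hat v\overline{\hat z}$ equals
\begin{equation}\label{eq:triple}
	(\g z^H\g u)\g v+(\g z^H\g v)\g u+\tau(\g u,\g v,\g z).
\end{equation}
Define two matrices and an $\R$-linear map on $\C^\Omega$ by
$$
	\g E\g z=\g P_\Omega\tau(\g x,\g z,\g x),\qquad \g K\overline{\g z}=\g P_\Omega\tau(\g x,\g x,\g z),\qquad \Lop\g z=\g E\g z+\g K\overline{\g z}.
$$
By \eqref{eq:triple},
\begin{equation}\label{eq:EK}
	\g T(y)=\g I+\g x\g x^H+\g E,\qquad K_{ij}=\sum_{s+t=i+j}x_sx_t-2x_ix_j .
\end{equation}
So $\g E$ is Hermitian and $\g K$ is symmetric. Finally, let
$$
	V=\{\g v\in\C^\Omega:\g x^H\g v\in\R\},\qquad \mathcal Z=\{\g x\g v^H+\g v\g x^H:\g v\in V\},\qquad \g Q=\g I-\g x\g x^H .
$$
Every $\g X\succeq\g 0$ can be written as
\begin{equation}\label{eq:decomp}
	\g X=\g x\g x^H+\g Z+\g W,\qquad \g Z\in\mathcal Z,\quad \g W=\g Q\g X\g Q\succeq\g 0 .
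\end{equation}
The next statement is deterministic.

\begin{proposition}\label{prop:cert}
Assume that $\|\g E\|,\|\g K\|\le1/8$ and that $\g h=\sum_{m\ge1}(-\Lop)^m\g x$ satisfies $\|\hat h\|_\infty\le1/8$. Then:
\begin{enumerate}
\item $\|\A(\g Z)\|_2^2\ge\frac34\|\g Z\|_F^2$ for all $\g Z\in\mathcal Z$;
\item there is a real function $\lambda$ such that
$$
	\g T(\lambda)\g x=\g 0,\qquad \g T(\lambda)\succeq\g Q,\qquad \|\lambda\|_2\le5,\qquad \|\lambda\|_\infty\le5+3\|y\|_\infty .
$$
\end{enumerate}
\end{proposition}
\begin{proof}
The map $\Lop$ has norm at most $1/4$ and is self-adjoint for the inner product $\Re(\g u^H\g v)$. Since $\g E\g x=\g K\overline{\g x}$, we have $\Lop(\i\g x)=\g 0$. The range of $\Lop$ therefore lies in the orthogonal complement of $\i\g x$, which is $V$.

For $\g v\in V$, put $f_{\g v}=\A(\g x\g v^H+\g v\g x^H)=2\Re(\overline{\hat x}\hat v)$. Applying \eqref{eq:triple} to both terms of $f_{\g v}\hat x=\hat x\hat v\overline{\hat x}+\hat x\hat x\overline{\hat v}$ yields
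\begin{equation}\label{eq:normal}
	\g T(f_{\g v})\g x=\g v+\Lop\g v+3(\g x^H\g v)\g x .
\end{equation}
Hence $\|f_{\g v}\|_2^2=2\Re(\g v^H\g T(f_{\g v})\g x)\ge\frac32\|\g v\|^2+6(\g x^H\g v)^2$. As $\|\g x\g v^H+\g v\g x^H\|_F^2=2\|\g v\|^2+2(\g x^H\g v)^2$, Statement 1 follows.

The vector $\g u=\g x+\g h$ belongs to $V$ and solves $\g u+\Lop\g u=\g x$. Set
$$
	\beta=1+3\g x^H\g u,\qquad \lambda=\beta-f_{\g u}=\beta-2y-f_{\g h}.
$$
We have $|\beta-4|\le3\|\g h\|\le3/8$, and \eqref{eq:normal} gives $\g T(\lambda)\g x=\g 0$. For a unit vector $\g z\in\C^\Omega$ with $\g x^H\g z=0$, \eqref{eq:EK} gives $\langle y|\hat z|^2\rangle\le9/8$. By the Cauchy--Schwarz inequality,
$$
	\g z^H\g T(\lambda)\g z\ge\beta-2\langle y|\hat z|^2\rangle-2\|\hat h\|_\infty\langle y|\hat z|^2\rangle^{1/2}\ge\frac{29}8-\frac94-\frac38=1 .
$$
Thus $\g T(\lambda)\succeq\g Q$. Next, $\langle\lambda f_{\g u}\rangle=2\Re(\g u^H\g T(\lambda)\g x)=0$, so $\|\lambda\|_2\le\|\lambda+f_{\g u}\|_2=\beta\le5$. The last bound follows from the formula for $\lambda$ and $\|y\|_\infty\ge1$.
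\end{proof}

Throughout the paper, we write
\begin{equation}\label{eq:delta}
	\delta=2(10e^2\log n)^{3/2}\sqrt\eta ,
\end{equation}
and we choose the constant in Theorem~\ref{thm:main} so that its condition reads $\delta\le1/36$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:fourier}, with probability at least $1-n^{-4}$, we have $\|\g E\|,\|\g K\|\le\delta$ and $\|\hat h\|_\infty\le\sum_{m\ge1}(4\delta)^m\le1/8$. So Proposition~\ref{prop:cert} applies. Decompose a feasible $\g X$ as in \eqref{eq:decomp}. Then
$$
	\tr\g W\le\tr(\g T(\lambda)\g X)=\langle\lambda y\rangle=\g x^H\g T(\lambda)\g x=0 .
$$
Hence $\g W=\g 0$ and $\A(\g Z)=0$, and Statement 1 gives $\g Z=\g 0$.
\end{proof}

\section{Signals with random signs}
\label{sec:signs}

In the \emph{sign model}, the $\xi_s$ in \eqref{eq:model} are independent and uniform on $\{-1,1\}$. A real $\g w$ gives a real signal, but $\g w$ may also be complex. Since $\Ex\xi_s^2\ne0$, one more family of maps enters the analysis. In this model, the overlap is defined as
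\begin{equation}\label{eq:etasign}
	\eta(\Omega)=\max_{\substack{a\in\{1,-1,2\},\ b\in\Gamma\\ (a,b)\ne(1,0)}}\ \mu\{s: as+b\in\Omega\}.
\end{equation}

\begin{theorem}\label{thm:signs}
Theorem~\ref{thm:main} holds in the sign model with the overlap \eqref{eq:etasign}.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:cert} is deterministic, and Lemma~\ref{lem:fourier} covers both models.
\end{proof}

Here is the consequence for random supports. Its second part needs no randomness in the values, so it applies to nonnegative and binary signals.

\begin{corollary}\label{cor:random}
Let $\Gamma=\Z_n$ and $C\log^4n\le k\le cn/\log^3n$. In each of the following cases, \eqref{eq:sdp} with $\Omega=S$ has a unique feasible point with probability at least $1-n^{-2}$.
\begin{enumerate}
\item The support is a uniform $k$-subset of a fixed set of at least $n/2$ points, and the values are independent standard Gaussians, real or complex.
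\item The integer $n$ is even. The values $v_1,\dots,v_k$ are fixed nonzero numbers with $k\|\g v\|_\infty^2\le D\|\g v\|^2$, and their positions are uniform subject to being distinct modulo $n/2$. Here $c$ and $C$ depend on $D$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, Lemma~\ref{lem:random} shows that each set $\{s\in S:as+b\in S\}$ in \eqref{eq:etasign} has $O(k^2/n+\log n)$ points. By chi-squared tail bounds, with probability at least $1-n^{-3}$, each has energy $O(k^2/n+\log n)$ and the total energy is at least $k/2$. Condition on the support and the moduli, and normalize. Then $\eta\le C(k/n+(\log n)/k)$, and Theorem~\ref{thm:main} or~\ref{thm:signs} applies.

In the second case, write the positions as $\sigma_l+\epsilon_ln/2$. The $\sigma_l$ form a uniform injection into $\{0,\dots,n/2-1\}$ and the $\epsilon_l$ are independent fair bits. The odd-frequency coefficients of $\g x$ form the Fourier transform on $\Z_{n/2}$ of the signal with value $(-1)^{\epsilon_l}e^{-2\pi\i\sigma_l/n}v_l$ at $\sigma_l$. Given the $\sigma_l$, this signal follows the sign model, and Lemma~\ref{lem:random} bounds its overlap by $CD(k/n+(\log n)/k)$. The change of variables is unitary on $\C^S$ and sends feasible matrices to feasible matrices. Theorem~\ref{thm:signs} on $\Z_{n/2}$ concludes.
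\end{proof}

\section{Noisy and incomplete measurements}
\label{sec:noise}

\subsection{Stability}

Suppose that the observed spectrum $y'$ satisfies $\|y'-y\|_2\le\varepsilon/2$, and replace the equality in \eqref{eq:sdp} by $\|\A(\g X)-y'\|_2\le\varepsilon/2$. Every feasible point then satisfies $\|\A(\g X)-y\|_2\le\varepsilon$. Let $\Lambda=1+\max_{b\ne0}|\Omega\cap(\Omega+b)|$.

\begin{theorem}\label{thm:stable}
Under the hypotheses of Theorem~\ref{thm:main} or~\ref{thm:signs}, the following holds with probability at least $1-n^{-4}$. For all $\varepsilon\ge0$, every $\g X\succeq\g 0$ with $\|\A(\g X)-y\|_2\le\varepsilon$ obeys
$$
	\|\g X-\g x\g x^H\|_F\le\min\left\{\sqrt{10\varepsilon+\varepsilon^2},\ 12\sqrt\Lambda\,\varepsilon\right\}.
$$
\end{theorem}
\begin{proof}
We use Proposition~\ref{prop:cert} and \eqref{eq:decomp}. With $e=\A(\g X)-y$, we have $\tr\g W\le\langle\lambda e\rangle\le5\varepsilon$ and $|\tr\g X-1|=|\langle e\rangle|\le\varepsilon$. Since $\|\g X\|_F\le\tr\g X$ and $\g x^H\g X\g x=\tr\g X-\tr\g W$,
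$$
	\|\g X-\g x\g x^H\|_F^2\le(\tr\g X-1)^2+2\tr\g W\le\varepsilon^2+10\varepsilon .
$$
For the second bound, Parseval's identity and the Cauchy--Schwarz inequality give
$$
	\|\A(\g W)\|_2^2=\sum_b\Big|\sum_{i-j=b}W_{ij}\Big|^2\le(\tr\g W)^2+(\Lambda-1)\|\g W\|_F^2\le25\Lambda\varepsilon^2 .
$$
As $\A(\g Z)=e-\A(\g W)$, we obtain $\|\g Z\|_F\le\frac2{\sqrt3}(1+5\sqrt\Lambda)\varepsilon\le7\sqrt\Lambda\,\varepsilon$. It remains to add $\|\g W\|_F\le5\varepsilon$.
\end{proof}

On this event, $1\le\|y\|_2\le3/2$ by \eqref{eq:EK}. The first bound thus tolerates adversarial noise at a relative level that does not depend on $n$.

\subsection{Recovery from few frequencies}

Solving the linearized equations on $\Omega$ without positivity would take of order $|\Omega|^2$ measurements. With positivity, a nearly linear number is enough (proof in Appendix~\ref{proof:few}).

\begin{theorem}\label{thm:few}
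Under the hypotheses of Theorem~\ref{thm:main} or~\ref{thm:signs}, draw $N\ge C|\Omega|\log^4n$ characters independently and uniformly, and impose $\A(\g X)=y$ only at these characters. With probability at least $1-n^{-3}$, $\g x\g x^H$ remains the unique feasible point.
\end{theorem}

\section{Estimating the support from a partial window}
\label{sec:support}

We now drop the assumption that the known set contains the support. Let $\Omega_0$ be any fixed set, and let $\alpha=\mu(\Omega_0)$ be the fraction of the energy that it holds. From the data, form the $n\times n$ matrix
$$
	R_{ij}=\langle(y(\chi)-1)\chi(i-j)\rangle ,
$$
which is the autocorrelation matrix with its diagonal removed. Let $\g u$ be a unit eigenvector for the largest eigenvalue of its $\Omega_0\times\Omega_0$ block, and let $\g z=\g R\g u\in\C^\Gamma$. This is a spectral estimate in the manner of \cite{NJS}, followed by one extrapolation step. We bound its entries through a Neumann series, as in \cite{EBW}.

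\begin{theorem}\label{thm:support}
In either model, let $\delta$ be given by \eqref{eq:delta} with $\eta=\eta(\Omega_0\cup S)$. If $\alpha\ge11\delta$, then with probability at least $1-n^{-4}$ there is a scalar $\gamma\ne0$ such that
$$
	\|\g z/\gamma-\g x\|_\infty\le\frac{11\delta}{\alpha}\|\g x\|_\infty .
$$
\end{theorem}
\begin{proof}
Take $\Omega=\Omega_0\cup S$, let $\g x_0=\g P_{\Omega_0}\g x$, and let $\g E_0$ be the $\Omega_0\times\Omega_0$ block of $\g E$. We work on the event of Lemma~\ref{lem:entries}, on which $\|\g E_0\|\le\delta$.

By \eqref{eq:triple}, $\g R\g v=(\g x^H\g v)\g x+\tau(\g x,\g v,\g x)$. The block of $\g R$ is therefore $\g x_0\g x_0^H+\g E_0$, and its largest eigenvalue satisfies $\theta\ge\alpha-\delta\ge10\alpha/11\ge10\delta$. With $\gamma=\g x_0^H\g u$, the eigenvalue equation reads $\g u=\gamma(\theta\g I-\g E_0)^{-1}\g x_0$. So $\gamma\ne0$ and
$$
	\g z/\gamma-\g x=\sum_{m\ge1}\theta^{-m}\,\tau(\g x,\g E_0^{m-1}\g x_0,\g x).
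$$
By Lemma~\ref{lem:entries}, each entry has modulus at most $\|\g x\|_\infty\sum_{m\ge1}(5\delta/\theta)^m\le10\delta\|\g x\|_\infty/\theta$.
\end{proof}

\begin{corollary}\label{cor:support}
Assume that $|w_s|\ge\|\g w\|_\infty/D$ on $S$ and that $\alpha\ge44D\delta$. With probability at least $1-2n^{-4}$, the set $\{j:|z_j|>\|\g z\|_\infty/(2D)\}$ equals $S$, and \eqref{eq:sdp} on this window returns $\g x\g x^H$.
\end{corollary}
\begin{proof}
In units of $|\gamma|\|\g x\|_\infty/D$, the modulus $|z_j|$ is at least $3/4$ on $S$ and at most $1/4$ elsewhere, while the threshold lies in $[3/8,5/8]$. Since $\delta\le1/44$ and $\eta(S)\le\eta(\Omega_0\cup S)$, Theorem~\ref{thm:main} or~\ref{thm:signs} applies to the window $S$.
\end{proof}

\section{Examples}
\label{sec:examples}

\paragraph{An explicit support.}
Let $n\equiv3\pmod 8$ be prime, let $M$ be an even divisor of $n-1$, and let $S$ be the set of nonzero $M$th powers in $\Z_n$, with $\mu$ uniform on $S$. Neither $-1$ nor $2$ is a square, so $-S$ and $2S$ miss $S$. For $b\ne0$, expand the indicator of $S$ in multiplicative characters. Nontrivial Jacobi sums have modulus at most $\sqrt n$, which gives $|\{s\in S:as+b\in S\}|\le n/M^2+\sqrt n$. Thus $\eta(S)\le2/M+2M/\sqrt n$. Our results apply whenever $C\log^3n\le M\le c\sqrt n/\log^3n$, and $|S|=(n-1)/M$.

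\paragraph{Loose and partial windows.}
In $\Z_n$, let $\Omega_1$ contain each point independently with probability $\rho$. By Bernstein's inequality, with high probability,
$$
	\eta(S\cup\Omega_1)\le\eta(S)+2\rho+C\|\g w\|_\infty^2\log n .
$$
So a window may contain of order $n/\log^3n$ false positions. Now take a signal of constant modulus on a random support of size $\rho n\ge\sqrt{n\log n}$, and let $\Omega_0$ be the union of $\Omega_1$ and a part of $S$. Then $\eta(\Omega_0\cup S)=O(\rho)$. Corollary~\ref{cor:support} recovers the signal as soon as this part is a fraction $C(\rho\log^3n)^{1/2}$ of $S$, without being told which points of $\Omega_0$ are correct.

\paragraph{A logarithm is necessary.}
No constant bound on the overlap can replace the condition of Theorem~\ref{thm:main} (proof in Appendix~\ref{proof:lower}).

\begin{theorem}\label{thm:lower}
There is a sequence of groups with $n\to\infty$, of vectors $\g w$ and of windows $\Omega\supseteq S$ such that $\eta(\Omega)\le C\log\log n/\log n$ and, in the phase model, \eqref{eq:sdp} has more than one feasible point with probability tending to one.
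\end{theorem}

\section{Conclusions}

A window that holds only a polylogarithmically small fraction of each wrong copy turns Fourier phase retrieval into a convex problem for most phases. No masks, oversampling or isolated lags are needed, and the window can have nearly as many points as there are measurements.

Several questions remain. The best exponent of the logarithm in Theorem~\ref{thm:main} lies between $1$ and $3$. For random supports, the experiments of \cite{JOH} suggest that no logarithm is needed. Solid supports such as boxes have overlap close to one because of short shifts, and they call for another argument.

\appendix

\section{Lemmas}
\label{sec:lemmas}

In Lemmas~\ref{lem:match}--\ref{lem:entries}, $\g x$ follows either model, $\Omega\supseteq S$, and $\eta$ is the overlap of $\Omega$ in that model.

Consider a product $\prod_{l=1}^{2r}x_{s_l}^{(l)}$, where for each \emph{slot} $l$ it is fixed whether $x_s^{(l)}$ means $x_s$ or $\overline{x_s}$. In the sign model, all perfect matchings of the slots are called \emph{admissible}. In the phase model, only those that pair plain slots with conjugated slots are. For a matching $\pi$, let $\mathbb P_\pi$ be the law of $(s_1,\dots,s_{2r})$ obtained by giving each pair an independent \emph{label} drawn from $\mu$.

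\begin{lemma}\label{lem:match}
If $\phi:\Gamma^{2r}\to\C$ has modulus at most one and vanishes outside a set $\mathcal E$, then
$$
	\Big|\Ex\sum_{s_1,\dots,s_{2r}}\phi(s_1,\dots,s_{2r})\prod_lx_{s_l}^{(l)}\Big|\le r^r\max_{\pi\ \mathrm{admissible}}\mathbb P_\pi(\mathcal E).
$$
\end{lemma}
\begin{proof}
A product has zero mean unless each index occurs an even number of times (signs), or as often plain as conjugated (phases). In that case, the tuple is constant on the pairs of an admissible matching, and the modulus of the product is the probability of the tuple under $\mathbb P_\pi$. There are at most $(2r-1)!!\le r^r$ matchings.
\end{proof}

A \emph{step} is a triple $(a,b,c)\in\Gamma^3$, with \emph{output} $a+b-c$. It is \emph{valid} if $\kappa(a,b,c)\ne0$ and its output is in $\Omega$.

\begin{lemma}\label{lem:step}
Let a label $s\sim\mu$ occupy one or two positions of a step, the other positions being fixed. In the phase model, assume that it does not occupy both $a$ and $b$. Then the step is valid with probability at most $\eta$.
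\end{lemma}
\begin{proof}
Suppose that $s$ occupies only $a$. If $b\ne c$, the output is a nontrivial shift of $s$. If $b=c$, then $\kappa\ne0$ forces $s=c$, which has probability at most $\eta$ by \eqref{eq:etalower}. If $s$ occupies $a$ and $c$, then $\kappa\ne0$ forces $s=b$, with the same bound. The cases with $a$ and $b$ exchanged are identical. If $s$ occupies only $c$, the output is a reflection of $s$. If $s$ occupies $a$ and $b$, the output is $2s-c$, which is covered by \eqref{eq:etasign}.
\end{proof}

We apply this to lists of steps in which each position is a slot, a fixed point of $\Gamma$, or the output of an earlier step. Whenever $a$ and $b$ are both slots, they will have the same conjugation, so in the phase model they are never paired. Reveal the labels in the order of the list, and call a step \emph{fresh} if some label appears in it for the first time. Conditionally on the past and on its other labels, a fresh step is valid with probability at most $\eta$. Therefore
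\begin{equation}\label{eq:fresh}
	\mathbb P_\pi(\mbox{all steps are valid})\le\eta^{\,\#\{\text{fresh steps}\}} .
\end{equation}

\begin{lemma}\label{lem:norm}
With probability at least $1-2n^{-5}$, we have $\|\g E\|\le\delta$ and $\|\g K\|\le\delta$.
\end{lemma}
\begin{proof}
Expand $\tr\g E^{2q}$ over closed walks in $\Omega$. Once the starting point is fixed, a walk is a list of $2q$ valid steps $(s,j,t)$, where $s,t$ are slots and $j$ is the current point. There are $2q$ labels, and at most two first appear in any step. So at least $q$ steps are fresh. Lemma~\ref{lem:match} and \eqref{eq:fresh} give
$$
	\Ex\|\g E\|^{2q}\le n(2q)^{2q}\eta^q .
$$
Since $\g K$ is symmetric, $\|\g K\|^{2q}\le\tr(\g K\overline{\g K})^q$, and the same bound holds with steps $(s,t,j)$. Take $q=\lceil3\log n\rceil$. By Markov's inequality, each norm exceeds $2eq\sqrt\eta$ with probability at most $ne^{-2q}\le n^{-5}$. Finally, $2eq\sqrt\eta\le\delta$.
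\end{proof}

\begin{lemma}\label{lem:tail}
Let $1\le m\le\lceil\log n\rceil$ and $d=2m+1$. Let $F$ be a polynomial of degree at most $d$ in the $\xi_s,\overline{\xi_s}$ with $(\Ex|F|^2)^{1/2}\le B\,2^md^{d/2}\eta^{m/2}$. Then $|F|\le B\delta^m$ with probability at least $1-n^{-10}$.
\end{lemma}
\begin{proof}
For $p\ge2$, the noise operator on $\{-1,1\}$ \cite{Bonami} and the Poisson operator on the circle \cite{Weissler}, both with parameter $(p-1)^{-1/2}$, are contractions from $L^2$ to $L^p$. By tensorization, $\|F\|_{L^p}\le(p-1)^{d/2}\|F\|_{L^2}$. Take $p=10(\log n)/d\ge2$. Outside an event of probability $e^{-dp}=n^{-10}$,
$$
	|F|\le e^d\|F\|_{L^p}\le B\,(10e^2\log n)^{d/2}\,2^m\eta^{m/2}\le B\delta^m ,
$$
since $d\le3m$.
\end{proof}

\begin{lemma}\label{lem:fourier}
With probability at least $1-n^{-4}$, we have $\|\g E\|,\|\g K\|\le\delta$ and $\|\widehat{\Lop^m\g x}\|_\infty\le(4\delta)^m$ for all $m\ge1$.
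\end{lemma}
\begin{proof}
Fix $\chi$ and $m$. Choosing one of the two terms of $\Lop$ at each application writes $\widehat{\Lop^m\g x}(\chi)$ as a sum of $2^m$ polynomials $F$ of degree $d=2m+1$. Each is a sum, with coefficients of modulus at most one, over chains of $m$ valid steps. The first step has three slots. Each later step has two slots and takes the previous output as its remaining position.

The quantity $|F|^2$ involves two such chains and $2m+1$ labels. At most three labels first appear in the first step of each chain, and at most two in any other step. If $r$ steps are fresh, then $2m+1\le2r+2$, so $r\ge m$. Lemma~\ref{lem:match} and \eqref{eq:fresh} give $\Ex|F|^2\le d^d\eta^m$.

Lemma~\ref{lem:tail} with $B=1$ and a union bound yield $|\widehat{\Lop^m\g x}(\chi)|\le\delta^m$ for all $\chi$ and all $m\le\lceil\log n\rceil$, with probability at least $1-n^{-8}$. For larger $m$, we have $\sqrt n\le e^{m/2}$. On the event of Lemma~\ref{lem:norm}, this gives $\|\widehat{\Lop^m\g x}\|_\infty\le\sqrt n\,(2\delta)^m\le(4\delta)^m$.
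\end{proof}

\begin{lemma}\label{lem:entries}
Let $\Omega_0\subseteq\Omega$, and define $\g x_0$ and $\g E_0$ as in the proof of Theorem~\ref{thm:support}. With probability at least $1-n^{-4}$, we have $\|\g E_0\|\le\delta$ and
$$
	\|\tau(\g x,\g E_0^{m-1}\g x_0,\g x)\|_\infty\le\|\g w\|_\infty(5\delta)^m\quad\mbox{for all } m\ge1 .
$$
\end{lemma}
\begin{proof}
Let $F$ be the $i$th entry and $\mu_*=\|\g w\|_\infty^2$. It is a sum over slots $s_0$ and $s_l,t_l$, $1\le l\le m$, with coefficients of modulus at most one. A coefficient vanishes unless the points $j_0=s_0$, $j_l=s_l+j_{l-1}-t_l$ satisfy
$$
	j_0,\dots,j_{m-1}\in\Omega,\qquad j_m=i,\qquad \kappa(s_l,j_{l-1},t_l)\ne0\ \mbox{ for all } l .
$$
Step $l$ can also be read backward, as $(t_l,j_l,s_l)$ with output $j_{l-1}$. This does not change $\kappa$, because $j_l=s_l$ if and only if $j_{l-1}=t_l$.

We claim that, for every matching of the two chains in $|F|^2$, all these conditions hold with probability at most $\mu_*\eta^m$. The first chain has an odd number of slots, so some label $\sigma$ occurs in it exactly once. In both cases below, the second chain is read last, backward from $i$, and its equation $j_0=s_0$ is ignored.

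Suppose first that $\sigma$ is in the slot $s_0$. Read the first chain backward from $i$, and then reveal $\sigma$. The equation $\sigma=j_0$ has probability at most $\mu_*$. The other $2m$ labels first appear in steps, so at least $m$ steps are fresh.

Suppose now that $\sigma$ is in step $l$. Reveal $s_0$, read steps $1,\dots,l-1$ forward, and read steps $m,\dots,l+1$ backward from $i$. This determines $b=j_l-j_{l-1}$ without using $\sigma$, and step $l$ requires $s_l-t_l=b$.
\begin{itemize}
\item If $\sigma$ is the only unrevealed label of step $l$, this has probability at most $\mu_*$. Then $2m-1$ labels first appear in the other steps, so at least $m$ of those are fresh.
\item If both labels are unrevealed and $b\ne0$, the probability is at most $\sum_t\mu(t)\mu(t+b)\le\mu_*\eta$, since $S\subseteq\Omega$. If $b=0$, then $\kappa\ne0$ forces $s_l=t_l=j_{l-1}$, which has probability at most $\mu_*^2\le\mu_*\eta$. Here $2m-2$ labels first appear in the other steps, so at least $m-1$ of those are fresh.
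\end{itemize}
Multiplying the conditional probabilities proves the claim.

By Lemmas~\ref{lem:match} and~\ref{lem:tail}, $|F|\le\|\g w\|_\infty\delta^m$ for all $i$ and all $m\le\lceil\log n\rceil$, with probability at least $1-n^{-8}$. For larger $m$, we use Lemma~\ref{lem:norm}. The matrix of $\tau(\g x,\cdot,\g x)$ has entries of modulus at most one, so $|F|\le\sqrt n\,\delta^{m-1}$. Both $\|\g w\|_\infty$ and $\delta$ are at least $n^{-1/2}$. Hence $|F|\le\|\g w\|_\infty n^{3/2}\delta^m\le\|\g w\|_\infty(5\delta)^m$.
\end{proof}

\begin{lemma}\label{lem:random}
Let $S$ be a uniform $k$-subset of $I\subseteq\Z_n$, where $|I|\ge n/2$. With probability at least $1-n^{-3}$, every pair $(a,b)$ in \eqref{eq:etasign} satisfies $|\{s\in S:as+b\in S\}|\le C(k^2/n+\log n)$.
\end{lemma}
\begin{proof}
First select the points of $I$ independently with probability $\rho=k/|I|$. The map $s\mapsto as+b$ has at most two fixed points. Among the pairs $\{s,as+b\}$ indexed by the other $s$, each point lies in at most three. These pairs thus split into five families of disjoint pairs. In each family, the number of pairs contained in $S$ is binomial with mean at most $n\rho^2$. Chernoff's inequality and a union bound give the result with failure probability at most $n^{-5}$. Finally, condition on $|S|=k$, which has probability at least $1/(n+1)$.
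\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:few}}
\label{proof:few}

We transfer the certificate to the sampled characters with the golfing scheme of Gross \cite{Gross}. We use the following form of the matrix Bernstein inequality \cite{Tropp12}. Let $\g Y$ be a random Hermitian matrix of order at most $n$ with $\|\g Y\|\le\Theta$ and $\|\Ex\g Y^2\|\le\Theta$. For $\theta\le1$, the average of $C\Theta\theta^{-2}\log n$ or more independent copies is within $\theta$ of $\Ex\g Y$ with probability at least $1-n^{-10}$.

\begin{proof}
Fix a signal for which Proposition~\ref{prop:cert} applies and $\|y\|_\infty\le C\log n$. By Hoeffding's inequality, the latter bound fails with probability at most $n^{-10}$. Then $\|\lambda\|_\infty\le C\log n$.

The function $\lambda$ is orthogonal to the real space $\mathcal F=\A(\mathcal Z)$. We have $\|f_{\g v}\|_\infty^2\le4\|y\|_\infty|\Omega|\|\g v\|^2$. By Statement 1, $\|f\|_\infty^2\le\Theta\|f\|_2^2$ on $\mathcal F$, with $\Theta=C|\Omega|\log n$. If $\g\varphi(\chi)$ lists the values of an orthonormal basis of $\mathcal F$, then $\|\g\varphi(\chi)\|^2\le\Theta$ and $\langle\g\varphi\g\varphi^T\rangle=\g I$.

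Let $J=O(\log n)$ satisfy $2^J\ge2\sqrt\Theta$. Split the sample into batches $0,\dots,J+1$, the first of size at least $C\Theta\log^3n$ and the others of size at least $C\Theta\log n$. Write $\langle\cdot\rangle_j$ for the average over batch $j$, and set
$$
	\g T_j(f)=\langle f\g a_\chi\g a_\chi^H\rangle_j,\qquad (\Pi_jf)(\chi')=\langle f\g\varphi\rangle_j^T\g\varphi(\chi').
$$
The mean of $\Pi_jf$ is the orthogonal projection of $f$ onto $\mathcal F$. Define $f_0=\Pi_0\lambda$ and $f_j=f_{j-1}-\Pi_jf_{j-1}$ for $1\le j\le J$. Note that $f_{j-1}\in\mathcal F$ is independent of batch $j$.

For $\|f\|_\infty\le1$, Bernstein's inequality applies to $f\g a_\chi\g a_\chi^H$, to $\g\varphi\g\varphi^T$, and to the scalars $f\g\varphi^T\g\varphi(\chi')$. By a union bound, with probability at least $1-n^{-7}$,
\begin{gather*}
	\|\g T_0(\lambda)-\g T(\lambda)\|\le\tfrac14,\qquad \|f_0\|_\infty\le\tfrac1{32},\qquad \|f_j\|_\infty\le\tfrac12\|f_{j-1}\|_\infty,\\
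	\|\g T_j(1)\|\le2,\qquad \langle\g\varphi\g\varphi^T\rangle_{J+1}\succeq\tfrac12\g I .
\end{gather*}
The last bound makes $\Pi_{J+1}$ invertible on $\mathcal F$. The solution $f_*\in\mathcal F$ of $\Pi_{J+1}f_*=f_J$ satisfies $\|f_*\|_\infty\le2\sqrt\Theta\|f_J\|_\infty\le1/32$. Put
$$
	\g Y=\g T_0(\lambda)-\sum_{j=1}^J\g T_j(f_{j-1})-\g T_{J+1}(f_*).
$$
Then $\|\g Y-\g T(\lambda)\|\le\frac14+2(\frac1{16}+\frac1{32})\le\frac12$. For $\g Z\in\mathcal Z$, we have $\tr(\g T_j(f)\g Z)=\langle(\Pi_jf)\A(\g Z)\rangle$, so $\tr(\g Y\g Z)$ telescopes to zero. Hence $\g Y\g x=\g 0$ and $\g Y\succeq\g Q/2$.

The matrix $\g Y$ is a real combination of the sampled $\g a_\chi\g a_\chi^H$. For a feasible $\g X$, this gives $\tr(\g Y\g X)=\g x^H\g Y\g x=0$, so $\g W=\g 0$ in \eqref{eq:decomp}. Then $\A(\g Z)$ vanishes on the last batch, which implies $\Pi_{J+1}\A(\g Z)=0$ and $\g Z=\g 0$.
\end{proof}

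\subsection{Proof of Theorem~\ref{thm:lower}}
\label{proof:lower}

\begin{proof}
Let $M\to\infty$, let $p$ be a prime between $M(8M^2)^M$ and twice this number, and let $\Gamma=\Z_p^2\times\Z_3^{2M}$. Then $\log n$ is of order $M\log M$. Denote the basis of $\Z_3^{2M}$ by $e_1,\dots,e_M,e_1',\dots,e_M'$, and let $L_l=\{(u,lu):u\in\Z_p\}$. The support is the union of the pieces
$$
	S_0=\Z_p^2\times\{0\},\qquad S_l=L_l\times\{e_l\},\quad l=1,\dots,M,
$$
and the window is
$$
	\Omega=S\cup\bigcup_{l=1}^M\Z_p^2\times\{e_l',\,e_l'+e_l\}.
$$

We first check that a reflection or a nontrivial shift $s\mapsto as+(b',b'')$ makes at most two pieces meet $\Omega$. Let $B=\{0,e_1,\dots,e_M\}$. If $b''$ is not in the span of $B$, then $aB+b''$ lies in a coset of this span that contains at most two points of the projection of $\Omega$. If $b''$ is in the span and $(a,b'')\ne(1,0)$, then $|(aB+b'')\cap B|\le2$, because a sum of two elements of $B$ determines them up to order. In the remaining case $b'\ne0$, and only $S_0$ and a piece whose line contains $b'$ can meet $\Omega$. There is at most one such line.

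Give the entries on $S_l$ independent complex Gaussian values of variance $1/|S_l|$. By Chebyshev's inequality, with probability tending to one, every piece has energy in $[1/2,2]$. The normalized moduli then have overlap at most $8/(M+1)\le C\log\log n/\log n$.

For $\nu\in\Z_p$, consider the character $\psi_\nu(u,u')=e^{2\pi\i\nu u/p}$ of $\Z_p^2$, and let $r_l(\nu)=\sum_{s\in S_l}x_s\overline{\psi_\nu(s)}$. The $\psi_\nu$ are orthogonal on every piece, so all the $r_l(\nu)$ are independent standard complex Gaussians. For each $\nu$, the event
$$
	|r_0|\ge1,\qquad 0<|r_l|\le\frac1{2M}\ \mbox{ for } l=1,\dots,M
$$
has probability at least $e^{-1}(8M^2)^{-M}$. It therefore occurs for some $\nu$ with probability at least $1-e^{-M/e}$. Fix such a $\nu$.

Let $\g x'$ be obtained from $\g x$ by subtracting $r_0\psi_\nu/p^2$ on $S_0$. The two transforms agree except at the characters $(\psi_\nu,\omega)$, where $\omega$ is a character of $\Z_3^{2M}$. There, $\hat x=r_0+\widehat{x'}$ and $\widehat{x'}=\sum_{l\ge1}r_l\overline{\omega(e_l)}$. With $\theta_l=\overline{r_0}r_l/|r_0r_l|$, we get
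$$
	|\hat x|^2-|\widehat{x'}|^2=\Big(|r_0|^2-2\sum_{l\ge1}|r_0r_l|\Big)+\sum_{l\ge1}|r_0r_l|\,\big|1+\theta_l\overline{\omega(e_l)}\big|^2 .
$$
The first term is nonnegative. Extended by zero to the other characters, it is the power spectrum of a multiple $\g v_0$ of $\psi_\nu\otimes\mathbf 1_{\{0\}}$. Likewise, the $l$th term is the power spectrum of a nonzero multiple $\g v_l$ of $\psi_\nu\otimes(\mathbf 1_{\{e_l'\}}+\theta_l\mathbf 1_{\{e_l'+e_l\}})$. All these vectors are supported in $\Omega$. So $\g x'\g x'^H+\sum_{l\ge0}\g v_l\g v_l^H$ is feasible. It differs from $\g x\g x^H$, since its diagonal is not zero outside $S$.

Given the moduli, the Gaussian entries have independent uniform phases. By Fubini's theorem, we can therefore fix moduli for which the overlap bound holds and the failure probability tends to one. Normalizing them gives $\g w$.
\end{proof}

\end{document}
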